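\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\newcommand{\algoref}[1]{Algorithm~\ref{#1}}
\newcommand{\thref}[1]{Theorem~\ref{#1}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hB}{\hat{B}}
\newcommand{\hC}{\hat{C}}
\newcommand{\hD}{\hat{D}}

\begin{document}

\title{A Cauchy--Schwarz Proof of the Explicit\\
Rate Bound for Over-Relaxed ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishihara et al.\ (2015) bound the convergence rate of the over-relaxed
Alternating Direction Method of Multipliers (ADMM) through a semidefinite
program (SDP). Fran\c{c}a and Bento (2016) found the optimal solution of
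this SDP and verified it by computing principal minors and studying the
signs of the resulting polynomials. We show that, in suitable coordinates,
their matrix inequality is the Cauchy--Schwarz inequality for a sum of
three terms, and that its equality case proves optimality. The proof has no
determinants and no case distinction on the step size, and it also solves
the SDP for relaxation parameters larger than two. The same coordinates give
the rate bound directly from the updates, without duality and with a smaller
constant. We close with a few exact numerical examples.
\end{abstract}

\section{Introduction}

We are concerned with the constrained problem
\begin{equation}\label{minimize}
\begin{split}
\text{minimize} & \quad f(x)+g(z)\\
\text{subject to} & \quad Ax+Bz=c
\end{split}
\end{equation}
in the variables $x\in\mathbb{R}^p$ and $z\in\mathbb{R}^q$, with data
$A\in\mathbb{R}^{p\times p}$, $B\in\mathbb{R}^{p\times q}$ and
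$c\in\mathbb{R}^p$. Our standing hypotheses are those of
\cite{Jordan,FB}.

\begin{assumption}\label{assumption}
\leavevmode
\begin{enumerate}
\item $g$ is a closed proper convex function;
\item $f\in S_p(m,L)$ with $0<m\le L<\infty$, which means that $f$ is
differentiable and that, for all $x\ne x'$,
\begin{equation*}
m\le\frac{\langle\nabla f(x)-\nabla f(x'),x-x'\rangle}{\|x-x'\|^2}\le L;
\end{equation*}
\item $A$ has rank $p$ and $B$ has rank $q$.
\end{enumerate}
\end{assumption}

Over-relaxed ADMM, with step size $\rho>0$ and relaxation parameter
$\alpha>0$, is displayed in \algoref{ADMM}.

\begin{algorithm}
\caption{Over-relaxed ADMM}\label{ADMM}
\begin{algorithmic}[1]
\STATE Choose any $z_0$, $u_0$
\FOR{$t=0,1,2,\dots$}
\STATE $x_{t+1}=\argmin_x f(x)+\tfrac{\rho}{2}\|Ax+Bz_t-c+u_t\|^2$
\STATE $z_{t+1}=\argmin_z g(z)+\tfrac{\rho}{2}
\|\alpha Ax_{t+1}-(1-\alpha)Bz_t+Bz-\alpha c+u_t\|^2$
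\STATE $u_{t+1}=u_t+\alpha Ax_{t+1}-(1-\alpha)Bz_t+Bz_{t+1}-\alpha c$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Using the integral quadratic constraints of \cite{Lessard}, Nishihara et
al.\ \cite{Jordan} attached to this algorithm a $4\times4$ SDP whose feasible
points certify convergence rates. The main theorem of Fran\c{c}a and Bento
\cite[Theorem~3]{FB} gives a feasible point in closed form. They deduce an
explicit rate bound from it and show that no feasible point has a smaller
rate. Their proof of feasibility expands the matrix, computes its five
nonvanishing principal minors, and controls a quadratic and a cubic in
$\sqrt{\kappa}$ through their derivatives, where $\kappa$ is the condition
number of the problem. This covers large step sizes. Small step sizes need a
second computation, which they omit.

Is there a reason for their formulas that makes these computations
unnecessary? We show that there is. One step of ADMM is a linear combination
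of three quantities, the rate is the sum of the absolute values of the three
coefficients, and the feasible point of \cite{FB} records the weights in the
corresponding Cauchy--Schwarz inequality.

\section{Main results}

We first set up the SDP. Write $\sigma_{\max}(M)$ and $\sigma_{\min}(M)$ for
the extreme singular values of a matrix $M$, and $\kappa_M$ for their ratio.
Let
\begin{equation}
\begin{aligned}
\hat m&=m/\sigma_{\max}^2(A), & \hat L&=L/\sigma_{\min}^2(A),\\
\rho_0&=\rho\,(\hat m\hat L)^{-1/2}, & \kappa&=\hat L/\hat m,\\
a&=\hat m/\rho=1/(\rho_0\sqrt{\kappa}), &
b&=\hat L/\rho=\sqrt{\kappa}/\rho_0 .
\end{aligned}
\end{equation}
Every pair $0<a\le b$ arises from exactly one pair $\rho_0>0$, $\kappa\ge1$.
The matrices of \cite{Jordan} are
\begin{equation}
\begin{aligned}
\hA=\hC_2&=\begin{bmatrix}1&\alpha-1\\0&0\end{bmatrix}, &
\hB&=\begin{bmatrix}\alpha&-1\\0&-1\end{bmatrix},\\
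\hC_1&=\begin{bmatrix}-1&-1\\0&0\end{bmatrix}, &
\hD_1&=\begin{bmatrix}-1&0\\1&0\end{bmatrix},\\
\hD_2&=\begin{bmatrix}\alpha&-1\\0&1\end{bmatrix},\\
M_1&=\begin{bmatrix}-2ab&a+b\\a+b&-2\end{bmatrix}, &
M_2&=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{aligned}
\end{equation}
We call $\tau>0$ \emph{feasible} if there are a $2\times2$ matrix $P\succ0$
and numbers $\lambda_1,\lambda_2\ge0$ with
\begin{multline}\label{sdp}
\begin{bmatrix}
\hA^TP\hA-\tau^2P&\hA^TP\hB\\ \hB^TP\hA&\hB^TP\hB
\end{bmatrix}+\\
\begin{bmatrix}\hC_1&\hD_1\\ \hC_2&\hD_2\end{bmatrix}^{T}
\begin{bmatrix}\lambda_1M_1&0\\0&\lambda_2M_2\end{bmatrix}
\begin{bmatrix}\hC_1&\hD_1\\ \hC_2&\hD_2\end{bmatrix}\preceq0 .
\end{multline}
Given a fixed point $(x_*,z_*,u_*)$ of \algoref{ADMM}, we measure the error by
\begin{equation}
E_t=\big(\|B(z_t-z_*)\|^2+\|u_t-u_*\|^2\big)^{1/2}.
\end{equation}
The interest of \eqref{sdp} comes from the following result, which our proofs
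do not use.

\begin{theorem}[See the proof of Theorem~6 in \cite{Jordan}]\label{jordan}
If $\tau<1$ is feasible with matrix $P$, then
$E_t\le\sqrt{\kappa_P}\,\tau^tE_0$ for all $t\ge0$.
\end{theorem}

The computation in \cite{FB} is the only proof we know of the closed-form
solution of \eqref{sdp}; the later paper \cite{FBtuning} quotes the result.
For the rate alone, the simplest earlier argument we know is that of Giselsson
and Boyd \cite{GB}. They identify ADMM with Douglas--Rachford splitting on the
Fenchel dual, transfer the curvature bounds to the dual function, and use a
second conjugation to show that its reflected proximal map is a contraction.
They obtain the rate \eqref{tau} below, also for $\alpha>2$, and show that it
is tight. Their bound is for the Douglas--Rachford variable, and they give no
solution of \eqref{sdp}.

We borrow from \cite{GB} that variable, which is a multiple of our $w$, as well
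as the factor $\delta$ and the use of the triangle inequality in \eqref{chain}.
Describing a sector by its center and radius is classical in control
\cite{Zames}, and it underlies the geometric contraction proofs of \cite{SRG}.
What we add is the identity \eqref{key}, which settles feasibility and
optimality together.

To state the results, put $\chi(x)=\max(x,x^{-1})$ and
\begin{equation}
\theta=\frac{\alpha}{2},\qquad
K=\chi(\rho_0)\sqrt{\kappa},\qquad
\delta=\frac{K-1}{K+1},
\end{equation}
so that $K=\max(1/a,b)$. Define
\begin{equation}\label{tau}
\tau_*=|1-\theta|+\theta\delta ,
\end{equation}
and let $\xi\in[-1,1]$ describe how $\tau_*$ is divided between its two terms:
\begin{equation}\label{xi}
\tau_*\,\frac{1-\xi}{2}=|1-\theta|,\qquad
\tau_*\,\frac{1+\xi}{2}=\theta\delta .
\end{equation}
(If $\tau_*=0$, that is, if $\alpha=2$ and $K=1$, take $\xi=0$.)

\begin{theorem}\label{explicit}
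Let $\alpha>0$, $\rho_0>0$ and $\kappa>1$. Then \eqref{sdp} holds with
$\tau=\tau_*$ and
\begin{equation}\label{solution}
P=\begin{bmatrix}1&\xi\\ \xi&1\end{bmatrix},\qquad
\lambda_1=\frac{\alpha\tau_*}{b-a},\qquad
\lambda_2=1+\xi .
\end{equation}
Here $\tau_*,\lambda_1,\lambda_2>0$ and $P\succeq0$, and $P\succ0$ exactly
when $\alpha\ne2$.
\end{theorem}

\begin{proof}
The last sentence follows from \eqref{tau} and \eqref{xi}, since $\delta>0$
and $P$ has eigenvalues $1\pm\xi$.

Let $Q$ be the quadratic form of the left side of \eqref{sdp} at a vector
$(s,u,\beta,\gamma)\in\mathbb{R}^4$. The blocks of \eqref{sdp} map this vector
to $(s_+,u_+)$, $(r,\beta)$ and $(s_+,\gamma)$, where
$s_+=s+(\alpha-1)u+\alpha\beta-\gamma$, $u_+=-\gamma$ and $r=-s-u-\beta$.
Thus
\begin{equation}\label{form}
\begin{gathered}
Q=V_+-\tau^2V+\lambda_1Q_1+\lambda_2Q_2,\\
Q_1=2(\beta-ar)(br-\beta),\qquad Q_2=-2s_+u_+,
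\end{gathered}
\end{equation}
where $V$ and $V_+$ are the values of the form $P$ at $(s,u)$ and $(s_+,u_+)$.

We change coordinates. Let $d(x)=\frac{1-x}{1+x}$, and write $d(a)=\mu+\nu$
and $d(b)=\mu-\nu$. Since $d$ is decreasing and $d(a)=-d(1/a)$, we have
\begin{equation}\label{radius}
\begin{gathered}
\nu=\frac{b-a}{(1+a)(1+b)},\\
|\mu|+\nu=\max\{d(a),-d(b)\}=-d(K)=\delta .
\end{gathered}
\end{equation}
Define $w$, $v$ and $e$ by
\begin{equation}\label{coordinates}
w=s-u,\qquad v=s+u,\qquad \beta-r=\mu v+\nu e,
\end{equation}
and likewise $w_+=s_+-u_+$ and $v_+=s_++u_+$. Because $\beta+r=-v$, every
$x>0$ satisfies $2(\beta-xr)=(1+x)(\beta-r-d(x)v)$. Taking $x=a$ and $x=b$
turns $Q_1$, like $Q_2$, into a difference of squares:
\begin{equation}\label{constraints}
Q_1=\tfrac12(b-a)\nu\,(v^2-e^2),\qquad Q_2=\tfrac12(w_+^2-v_+^2).
\end{equation}
Also $w_+=w+\alpha(u+\beta)=(1-\theta)w+\theta(\beta-r)$, that is,
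\begin{equation}\label{step}
w_+=(1-\theta)\,w+\theta\mu\,v+\theta\nu\,e .
\end{equation}

Now insert \eqref{solution}. We have
$V=\frac{1-\xi}{2}w^2+\frac{1+\xi}{2}v^2$, and similarly for $V_+$, so
\begin{align*}
V_++\lambda_2Q_2&=w_+^2,\\
\tau_*^2V&=\tau_*\big(|1-\theta|w^2+\theta\delta v^2\big),\\
\lambda_1Q_1&=\tau_*\theta\nu\,(v^2-e^2).
\end{align*}
Since $\delta-\nu=|\mu|$, these combine to
\begin{equation}\label{key}
\boxed{\;Q=w_+^2-\tau_*\big(|1-\theta|\,w^2+\theta|\mu|\,v^2
+\theta\nu\,e^2\big).\;}
\end{equation}
The three weights in \eqref{key} are the absolute values of the coefficients
in \eqref{step}, and they add up to $\tau_*$. Hence $Q\le0$ is the
Cauchy--Schwarz inequality
$(\sum k_iy_i)^2\le(\sum|k_i|)(\sum|k_i|y_i^2)$.
\end{proof}

For $0<\alpha\le2$ and $\kappa>1$, our formulas read
\begin{equation}\label{theirs}
\begin{gathered}
\tau_*=1-\frac{\alpha}{1+K}\in(0,1),\qquad
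\xi=-1+\frac{\alpha(K-1)}{1-\alpha+K},\\
\lambda_1=\frac{\alpha\rho_0\sqrt{\kappa}\,(1-\alpha+K)}{(\kappa-1)(1+K)},
\end{gathered}
\end{equation}
which is exactly the point in \cite[Theorem~3]{FB}. That theorem also asserts
$P\succ0$ at the endpoint $\alpha=2$. This is a slip, since \eqref{theirs} then
gives $\xi=1$.

The rate bound of \cite[Corollary~4]{FB} could now be read off from
\thref{jordan}. We prove it from the updates instead, which keeps the paper
self-contained, improves the constant, and includes $\kappa=1$ with no limiting
argument. Besides the monotonicity of $\partial g$, we need only a textbook
inequality \cite[Theorem~2.1.12]{Nesterov}, on which \thref{jordan} also rests:
if $h\in S_p(m,L)$, $r=x-x'$ and $\beta=\nabla h(x)-\nabla h(x')$, then
\begin{equation}\label{sector}
\langle\beta-mr,\,Lr-\beta\rangle\ge0 .
\end{equation}

\begin{corollary}\label{rate}
Let $\alpha>0$, $\rho>0$ and $\kappa\ge1$. From any starting point, and for
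all $t\ge0$, \algoref{ADMM} satisfies
\begin{equation}\label{sharp}
E_t\le\sqrt{1+\xi^2}\;\tau_*^t\,E_0 .
\end{equation}
In particular, if $\alpha<2$ then $\varphi_t=(z_t,u_t)$ satisfies
\begin{equation}\label{convergence}
\|\varphi_t-\varphi_*\|\le\bar\kappa_B\sqrt{\chi(\eta)}\;\tau_*^t\,
\|\varphi_0-\varphi_*\|,
\end{equation}
where $\eta=\alpha\delta/(2-\alpha)$, $\chi(0)=\infty$, and $\bar\kappa_B$ is
the condition number of $\diag(B,I)$.
\end{corollary}

\begin{proof}
Put $s_t=B(z_t-z_*)$, $w_t=s_t-(u_t-u_*)$ and $v_t=s_t+(u_t-u_*)$. The function
$h=\rho^{-1}f\circ A^{-1}$ lies in $S_p(a,b)\subseteq S_p(1/K,K)$. Let
$r=A(x_{t+1}-x_*)$ and $\beta=\nabla h(Ax_{t+1})-\nabla h(Ax_*)$. We compare
each update with the same update at the fixed point.

The optimality condition for $x_{t+1}$ gives $\beta+r=-v_t$. By \eqref{sector},
\begin{multline*}
(K-1)^2\|\beta+r\|^2-(K+1)^2\|\beta-r\|^2\\
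=4\langle K\beta-r,\,Kr-\beta\rangle\ge0,
\end{multline*}
so $\|\beta-r\|\le\delta\|v_t\|$. The optimality condition for $z_{t+1}$ is
$-\rho B^Tu_{t+1}\in\partial g(z_{t+1})$, so
$\langle s_{t+1},u_{t+1}-u_*\rangle\le0$ by monotonicity. The update of $u$
gives $w_{t+1}=w_t-\alpha(s_t+r)=(1-\theta)w_t+\theta(\beta-r)$. Together,
\begin{equation}\label{chain}
\|v_{t+1}\|\le\|w_{t+1}\|\le|1-\theta|\,\|w_t\|+\theta\delta\,\|v_t\| .
\end{equation}
Since $2E_t^2=\|w_t\|^2+\|v_t\|^2$, it follows that
$E_t\le\|w_t\|\le\tau_*^{t-1}\|w_1\|$ for $t\ge1$. For the first step,
\eqref{chain}, \eqref{xi} and Cauchy--Schwarz give
$\|w_1\|\le\tau_*\sqrt{1+\xi^2}\,E_0$. This proves \eqref{sharp}. Finally,
\eqref{convergence} follows from $E_t=\|\diag(B,I)(\varphi_t-\varphi_*)\|$ and
$1+\xi^2\le\frac{1+|\xi|}{1-|\xi|}=\chi(\eta)$.
\end{proof}

In \cite{FB}, following \cite{Jordan}, the bound \eqref{convergence} is printed
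with $\kappa_B$ in place of $\bar\kappa_B$. The two agree when
$\sigma_{\min}(B)\le1\le\sigma_{\max}(B)$, which can always be arranged by
rescaling $z$. Without such a normalization the printed bound can fail, as we
show in Section~\ref{sec:numerical}.

It remains to see that \eqref{sdp} certifies nothing better than $\tau_*$,
which for $\alpha<2$ is \cite[Theorem~5]{FB}. It suffices to evaluate
\eqref{sdp} at one vector for which Cauchy--Schwarz is an equality.

\begin{theorem}\label{optimal}
Let $\alpha>0$ with $\alpha\ne2$, and let $\rho_0>0$. Then $\tau_*$ is the
minimum of the feasible values of $\tau$ if $\kappa>1$, and their infimum if
$\kappa=1$.
\end{theorem}

\begin{proof}
Let $\tau$ be feasible, with any $P\succ0$, $\lambda_1$ and $\lambda_2$. We may
prescribe $w,v,e,v_+$ at will: \eqref{coordinates} then determines $s,u,\beta$,
and $v_+=w_+-2\gamma$ determines $\gamma$. Equations
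\eqref{form}--\eqref{step} hold for the resulting vector, even if $\kappa=1$.

Choose $w,v,e\in\{-1,1\}$ so that the three terms in \eqref{step} are
nonnegative, and let $v_+=\tau_*wv$. Then $w_+=\tau_*$, so $Q_1=Q_2=0$ by
\eqref{constraints}. Moreover $(w_+,v_+)=\tau_*w\cdot(w,v)$, so
$V_+=\tau_*^2V$. Therefore $0\ge Q=(\tau_*^2-\tau^2)V$ with $V>0$, and
$\tau\ge\tau_*$.

For $\kappa>1$, \thref{explicit} attains this value. For $\kappa=1$, replacing
$(a,b)=(a,a)$ by $(a-\varepsilon,a+\varepsilon)$ increases $Q_1$ by
$2\varepsilon^2r^2$. The point that \thref{explicit} gives for the new pair is
thus feasible for the old one, and its rate tends to $\tau_*$ as
$\varepsilon\to0$.
\end{proof}

For $\kappa=1$ the word ``smallest'' in \cite[Theorem~5]{FB} has to be read as
an infimum. Indeed, increase $\beta-r$ by $\varepsilon$ in the vector above,
keeping $w$, $v$ and the relation $v_+=w_+wv$. At $\tau=\tau_*$, \eqref{form}
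becomes $Q=\alpha\tau_*V\varepsilon+O(\varepsilon^2)$, which is positive for
small $\varepsilon>0$.

\section{Numerical Results}\label{sec:numerical}

The examples in this section are exact and can be checked by hand. The proofs
above do not depend on them.

We first illustrate \eqref{key}. Take $\alpha=1$, $\rho_0=2$ and $\kappa=4$, so
that $\tau_*=4/5$, $\xi=-1/4$, $\lambda_1=16/15$ and $\mu=\nu=3/10$.
Multiplying out the left side of \eqref{sdp} gives
\begin{equation*}
-\frac{1}{75}\begin{bmatrix}
13&28&65&0\\28&88&140&0\\65&140&325&0\\0&0&0&0
\end{bmatrix}.
\end{equation*}
The weights in \eqref{key} are $\frac12,\frac3{20},\frac3{20}$, and
$e=(7v+20\beta)/3$. Lagrange's identity writes the gap in Cauchy--Schwarz as
\begin{align*}
-Q&=\tfrac{3}{40}(w-v)^2+\tfrac{3}{40}(w-e)^2+\tfrac{9}{400}(v-e)^2\\
&=\tfrac{3}{10}u^2+\tfrac{1}{30}(2s+5u+10\beta)^2
+\tfrac{1}{25}(s+u+5\beta)^2,
\end{align*}
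in agreement with every entry of the matrix.

For $\alpha>2$ the SDP was explored only numerically in
\cite{Jordan,FB,FBtuning}. By \thref{optimal}, some $\tau<1$ is feasible in this
range exactly when $\alpha<2+2/K$, which is the convergence threshold of
\cite{GB}. For $\alpha=2.6$ and $\rho_0=1$ the condition is $\kappa<100/9$.
This accounts for the limit $\kappa\lesssim11$ observed in \cite{FB}.

Our last example shows why \eqref{convergence} contains $\bar\kappa_B$. Let
$p=q=1$, $f(x)=x^2/2$, $g=0$, $A=1$, $B=1/10$ and $c=0$, with $\alpha=1$ and
$\rho=2$. Then $\varphi_*=0$, $\tau_*=2/3$ and $\eta=1/3$. One step takes
$\varphi_0=(0,1)$ to $\varphi_1=(-10/3,0)$, whereas the bound with
$\kappa_B=1$ would require $\|\varphi_1\|\le2/\sqrt3$.

\section{Conclusion}

We have shown that the solution of Fran\c{c}a and Bento to the SDP of
\cite{Jordan} is a three-term Cauchy--Schwarz inequality. The inequality gives
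feasibility and its equality case gives optimality, for all step sizes at once
and on both sides of $\alpha=2$.

The factor $\sqrt{\chi(\eta)}$ of \cite{FB} diverges as $\alpha\to2$, which led
\cite{FB,FBtuning} to suggest $\alpha<2$ when the number of iterations is
limited. The factor in \eqref{sharp} never exceeds $\sqrt2$, so this divergence
comes from the matrix $P$ and is not a property of the algorithm.

\end{document}
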